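\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Av}{Av}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Breakdown of Greedy Gaussian-Kernel Regression on a Grid: A Small Fraction of Large Outliers Can Expel Every Clean Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kernel Greedy Algorithm for Robust Denoising (KGARD) of Papageorgiou, Bouboulis and Theodoridis, which repeatedly fits a kernel ridge regression and deletes the sample with the largest residual. Wrong deletions might seem harmless, since the algorithm can simply run longer. We show that they can feed on each other until no clean sample is left. Take $N$ equidistant inputs in $[0,1]$, a Gaussian kernel of fixed width, and a regularization parameter $N^{-b}\le\lambda\le\sqrt N$, with $b$ fixed. We construct $O\big(N(\log\log N/\log N)^2\big)$ large outliers, with values designed for the given parameters, which make KGARD delete \emph{every} clean sample before it deletes the last outlier. All the estimates that it computes from a non-empty set of samples are arbitrarily large, so no stopping rule can help. This holds for any true function and inlier noise, for both penalties proposed for KGARD, and also with studentized or leave-one-out residuals. The number of outliers is optimal up to a constant factor.
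\end{abstract}

\section{Introduction}

A simple way to protect a regression against gross errors is to fit the model, delete the sample that fits worst, and repeat. KGARD \cite{kgard} applies this idea to Kernel Ridge Regression (KRR). It was derived as a variant of Orthogonal Matching Pursuit (OMP), aimed at the task of declaring as few samples as possible to be outliers. The theorem of \cite{kgard} gives a condition under which all outliers are deleted before any clean sample. Its authors observed success well outside that condition, and expected that it could be weakened considerably.

To see how far any improvement can go, we ask for very little. We allow the algorithm any number of wrong deletions, let an oracle choose when it stops, and require only that the estimate stays bounded as the outliers grow. There are good reasons to expect that a fixed fraction of outliers can then be tolerated. For OMP under a restricted isometry condition, additional iterations repair early mistakes \cite{zhang}. Moreover, the functions generated by a Gaussian kernel are analytic, so that a small part of the clean data carries much information about the rest.

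Our main result is that this expectation fails on $N$ equidistant points of $[0,1]$ with a Gaussian kernel of fixed width, which is the setting of the first experiment of \cite{kgard}. There the ridge fit behaves like a polynomial fit, whose degree has the order of a number $d$ defined in \eqref{eq:d}. Suppose that $d$ is large and that $\lambda$ is at least a fixed negative power of $N$. Then $O(N/d^2)$ large, suitably designed outliers force KGARD to delete all the clean samples, and make all its estimates large until the data are exhausted. Only responses are corrupted, and the inputs are not moved. A standard coherence argument shows that a small multiple of $N/d^2$ outliers cannot do this. Hence the breakdown point has exact order $1/d^2$, even with the best stopping time. For constant $\lambda$, this order is $(\log\log N/\log N)^2$, which tends to zero.

The difficulty is that the algorithm must be misled for almost $N$ consecutive steps, while it refits after each one and also removes outliers along the way. We achieve this with a small cluster of outliers that shrinks geometrically while the gap next to it widens. We call this process an \emph{avalanche}.

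Section \ref{sec:prelim} collects facts on Legendre polynomials. Section \ref{sec:problem} describes the algorithm and earlier work. The avalanche is presented in Section \ref{sec:aval} and the main theorems in Section \ref{sec:theory}. Section \ref{sec:concl} concludes, and the proofs are in the appendices.

\textbf{Notation}: We write $[n]=\{1,\dots,n\}$. Vectors are bold, and $\|\bm u\|_0$ is the size of $\supp(\bm u)$. The letters $C,c$ denote positive constants, which may change from line to line. They depend only on the kernel width $\sigma$ and on the exponent $b$ in \eqref{eq:standing}, as do the constants implied by $O(\cdot)$ and $\asymp$.

\section{Preliminaries}
\label{sec:prelim}

The classical results used here can be found in \cite{szego}. Let $\ip{f}{g}=\frac12\int_{-1}^1fg$, with norm $\|\cdot\|$. Let $P_j$ be the Legendre polynomials, so that the $p_j=\sqrt{2j+1}\,P_j$ are orthonormal. The leading coefficient $\ell_j$ of $p_j$ increases with $j$, and $\ell_j\le2^j$. Let $E_k(g)$ be the distance in $\|\cdot\|$ from $g$ to the polynomials of degree less than $k$, with $E_0(g)=\|g\|$. For smooth $g$ and $k\ge1$,
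\begin{equation}
\label{eq:jackson}
E_k(g)\le\frac{E_{k-1}(g')}{k},\qquad
E_k(g)\le\frac{2\max_{[-1,1]}|g^{(k)}|}{2^kk!},\qquad
\ip{g}{p_k}=\frac{\Av_k g^{(k)}}{k!\,\ell_k},
\end{equation}
where $\Av_k$ is the average over $[-1,1]$ with weight proportional to $(1-\xi^2)^k$. These follow, respectively, from the identity $\sum_jj(j+1)\ip{g}{p_j}^2=\|\sqrt{1-\xi^2}\,g'\|^2$, from interpolation at the Chebyshev nodes, and from Rodrigues' formula. We also use $(m-r)!/m!\le(e/m)^r$ for $0\le r\le m$.

Inside the interval we have $|P_j|\le P_j(1)=1$, and
\begin{equation}
\label{eq:inside}
-0.8\le P_j(\xi)\le1-c\min\{1,j^2(1-\xi)\}\qquad(0\le\xi\le1).
\end{equation}
Indeed, put $q=j(j+1)(1-\xi)/2$. If $q\le1$, Taylor's formula at $1$ gives $1-q\le P_j(\xi)\le1-q+q^2/4$. If $q\ge1$, then $j\sqrt{1-\xi^2}\ge1$, and Bernstein's inequality $P_j(\xi)^2\le2/(\pi j\sqrt{1-\xi^2})$ gives $|P_j(\xi)|\le0.8$.

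Outside the interval, for $0<\tau\le1$,
\begin{equation}
\label{eq:outside}
\begin{gathered}
0<p_j(\cosh\tau)\le C\frac{e^{j\tau}}{\sqrt\tau},\qquad
p_j(\cosh\tau)\ge c\frac{e^{j\tau}}{\sqrt\tau}\ \text{ if }j\tau\ge1,\\
0\le jp_j(\cosh\tau)-\frac{\mathrm d}{\mathrm d\tau}p_j(\cosh\tau)\le C\frac{e^{j\tau}}{\tau^{3/2}}.
\end{gathered}
\end{equation}
To see this, use the expansion $P_j(\cosh\tau)=\sum_{i=0}^jg_ig_{j-i}e^{(j-2i)\tau}$, where $g_i=4^{-i}\binom{2i}{i}\asymp(i+1)^{-1/2}$ and $\sum_ig_ig_{j-i}=1$. Splitting the sum at $i=j/2$ gives the upper bound, and keeping the terms with $i\le1/\tau$ gives the lower bound. Since $i\tau\le e^{i\tau}$, the difference in the second line is at most $(2/\tau)e^{j\tau/2}p_j(\cosh(\tau/2))$.

\section{Problem Formulation and Related Works}
\label{sec:problem}

\subsection{Greedy Deletion for Kernel Ridge Regression}

Let $x_i=(i-1)/(N-1)$ for $i\in[N]$, and let $\kappa(x,x')=\exp(-(x-x')^2/\sigma^2)$, with reproducing kernel Hilbert space $\mathcal H$. The observations are $\bm y=\bm y^\circ+\bm u$. The vector $\bm y^\circ$ holds the true function values plus the inlier noise, and is arbitrary. Sample $i$ is an \emph{outlier} if $u_i\ne0$, and \emph{clean} otherwise. Two function spaces $\F$ with penalties $\Omega$ are considered in \cite{kgard}:
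\begin{itemize}
\item[(P1)] $f=\alpha_0+\sum_{l=1}^N\alpha_l\kappa(\cdot,x_l)$, with $\Omega(f)=\sum_{l=0}^N\alpha_l^2$;
\item[(P2)] $f\in\alpha_0+\mathcal H$ for some $\alpha_0\in\Real$, with $\Omega(f)=\|f-\alpha_0\|_{\mathcal H}^2$.
\end{itemize}
The first is the one adopted there. The second is standard KRR with a free bias; by the representer theorem, its fits are also expansions over $x_1,\dots,x_N$.

For a non-empty set $\R\subseteq[N]$ of \emph{retained} samples, the fit $\hat f$ minimizes $\sum_{i\in\R}(y_i-f(x_i))^2+\lambda\Omega(f)$ over $\F$. Let $\Gamma_\R$ be the reproducing kernel of $\F$ under the norm
\[
\|f\|_\R^2=\sum_{i\in\R}f(x_i)^2+\lambda\Omega(f).
\]
Then $\hat f=\sum_{i\in\R}y_i\Gamma_\R(\cdot,x_i)$. The residuals are $r_i=y_i-\hat f(x_i)$ and the leverages are $h_i=\Gamma_\R(x_i,x_i)$, for $i\in\R$. If $[n]\subseteq\R$ and $\bm y$ vanishes on $[n]$, moving the other samples to the right-hand side of the normal equations gives
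\begin{equation}
\label{eq:rep}
\hat f=\sum_{i\in\R\setminus[n]}r_i\,\Gamma_{[n]}(\cdot,x_i).
\end{equation}

Fix $\beta\in[0,1]$. A \emph{run} starts from $\R=[N]$. At each step it computes the fit and deletes from $\R$ an index that maximizes the score
\begin{equation}
\label{eq:score}
|r_i|\,(1-h_i)^{-\beta}.
\end{equation}
Ties are broken arbitrarily, and a single remaining sample is simply deleted. For $\beta=0$ this is KGARD, because giving a sample its own unpenalized coefficient is the same as deleting it. KGARD stops when $\|\bm r\|_2$ reaches a given threshold, but we follow the run to its end. The choices $\beta=1/2$ and $\beta=1$ give the studentized and the leave-one-out residuals, the usual corrections for leverage.

Define
\begin{equation}
\label{eq:d}
L=\begin{cases}\log(N^2/\lambda)&\text{for (P1)},\\ \log(N/\lambda)&\text{for (P2)},\end{cases}
\qquad d=\frac{L}{\log L}.
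\end{equation}
Throughout, $\sigma>0$ and $b\ge0$ are fixed, and we assume that
\begin{equation}
\label{eq:standing}
\lambda\ge N^{-b}\quad\text{and}\quad L\ge L_0,
\end{equation}
where $L_0$ is a sufficiently large constant depending on $\sigma$ and $b$. Then $d$ and $N$ are large, while $d/\log N\le(b+2)/\log L_0$ is small. In particular, any factor $e^{Cd}$ may be assumed smaller than any prescribed positive power of $N$.

\subsection{Related Works}

\noindent\textbf{Guarantees for greedy outlier removal}\\
The condition of \cite{kgard} requires $\lambda$ to exceed the squared norm of the kernel matrix. On our grid this forces $L<2/\sigma^2$, so it concerns heavily regularized fits. For the linear algorithm GARD, a guarantee in terms of principal angles is given in \cite{gard}. Kallummil and Kalyani \cite{kk} design a stopping rule for GARD. They point out that any iterate which has removed a superset of the outliers has an error independent of the outlier sizes. Our question is whether such an iterate is reached while any data remain. For Gaussian processes, iterative trimming is proposed in \cite{li}, and a related greedy method is analyzed in \cite{ament} under a diagonal dominance assumption. Mukhoty, Dutta and Kar \cite{apis} prove breakdown guarantees for a different robust kernel method. The guarantees in these works are sufficient conditions for success. We know of no published lower bound that follows the whole run of KGARD.\\

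\noindent\textbf{Masking, swamping and polynomial fits}\\
The finite-sample breakdown point is due to Donoho and Huber \cite{dh}. It is classical that clustered outliers can hide each other and cause clean samples to be rejected \cite{dg}, notably when they sit at remote inputs \cite{rl}. In our setting all initial leverages are $O(d^2/N)$, and the cluster becomes remote through the algorithm's own deletions. The scale $1/d^2$ at the end of an interval comes from Markov's inequality and is familiar in robust polynomial regression \cite{kkp}. Gaussian kernel fits are known to approach polynomial fits as the kernel width tends to infinity \cite{df,flat}. Lemma \ref{lem:cutoff} below is a counterpart of that fact for fixed width and growing degree.

\section{The Avalanche}
\label{sec:aval}

\subsection{Motivation}
\label{ssec:motiv}

This subsection is informal. Suppose that the retained samples consist of a clean interval $[n]$, with responses $0$, and, beyond a gap on its right, a cluster of $m$ consecutive outliers with responses close to $1$. The fit rises steeply across the gap and passes very near the cluster. Its largest error on $[n]$ occurs at sample $n$.

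Let $w$ be the weight that sample $n$ receives when the clean data are extrapolated to the cluster, and put $A=mw$. Give the cluster a slope equal to $1-\theta$ times that of the fit, where $\theta>0$. Its largest residual then occurs at its left end, and we will find that
\begin{equation}
\label{eq:Phi}
\frac{\text{largest residual in the cluster}}{\text{largest clean residual}}\approx\Phi:=\frac1A+\frac{\theta A}{4}.
\end{equation}
For small $\theta$ there is a wide range of $A$ in which $\Phi<1$. In this range the algorithm deletes sample $n$, the gap widens, and $w$ grows. When $A$ leaves the range at its upper end, the algorithm deletes an outlier, which brings $A$ back. Thus $m$ stays of order $1/w$. A cluster of $O(n/d^2)$ points survives in this way until the gap has consumed a fixed proportion of the clean interval.

The slope of the cluster matters. The minimum of $\Phi$ over $A$ is $\sqrt\theta$, so a constant cluster, for which $\theta=1$, is exactly the borderline case. We tune each part of the cluster to the slope that the fit will have when that part is reached. We also let $\theta$ rise slowly to $4$ in the last part. This ends the avalanche and leaves a clean interval, on which another one can be started.

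\subsection{The Fit Near a Gap}

When $n$ is given, we regard functions of $x$ as functions of $\xi=2x/x_n-1$. The samples $1,\dots,n$ are then equidistant in $[-1,1]$, with spacing $\Delta=2/(n-1)$. The first lemma says that the ridge fit is a polynomial projection, up to a transition of bounded width in the degree.

\begin{lemma}
\label{lem:cutoff}
Assume \eqref{eq:standing}. For each $n$ with $N/(2d^2)\le n\le N$ there is an integer $D=D(n)\in[d/12,3d]$ such that, for $\xi,\xi'\in[-1,1.1]$,
\begin{equation}
\label{eq:cutoff}
n\Gamma_{[n]}(\xi,\xi')=\sum_{j<D}p_j(\xi)p_j(\xi')+\sum_{j,l\ge0}Z_{jl}\,p_j(\xi)p_l(\xi'),
\end{equation}
where $|Z_{jl}|\le C2^{-|j-D|-|l-D|}$. Moreover:
\begin{itemize}
\item[(i)] If $n'$ is in the same range and $n/2\le n'\le n$, then $0\le D(n)-D(n')\le2+Cd(n-n')/n$.
\item[(ii)] If $\R\supseteq[n]$ and the samples $i,j\in\R$ have coordinates $\xi\le1.1$, then $h_i\le N^{-1/2}$ and $|h_i-h_j|\le|i-j|N^{-3/2}$.
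\end{itemize}
\end{lemma}

For a point $z=\cosh\tau>1$ beyond the gap, put
\[
t=D\tau,\qquad s=\frac D\tau,\qquad V=\frac1n\sum_{j<D}p_j(z)^2,\qquad w=\frac1n\sum_{j<D}p_j(z)p_j(1).
\]
The second lemma describes the fit \eqref{eq:rep} produced by a narrow cluster at $z$.

\begin{lemma}
\label{lem:edge}
In the setting of Lemma \ref{lem:cutoff}, there is a constant $\varrho_0>0$ with the following property. Let $\delta\ge0$ and suppose that $\varrho:=\tau+1/t+s\delta\le\varrho_0$. Let $f=\sum_ir_i\Gamma_{[n]}(\cdot,z_i)$ be a finite sum with $z_i\in[z-\delta,z]$ and $r_i\in\Real$, and let $\bar r=\sum_ir_i$. Then:
\begin{itemize}
\item[(i)] $w\asymp D^2e^t/(nt^{3/2})$ and $s\Delta V=\frac12w^2(1+O(\varrho))$.
\item[(ii)] On $[z-\delta,z]$, both $f/V$ and $f'/(sV)$ equal $\bar r+O(\varrho\|\bm r\|_1)$.
\item[(iii)] $f(1)/w=\bar r+O(\varrho\|\bm r\|_1)$, and $|f|\le(1+O(\varrho))w\|\bm r\|_1$ on $[-1,1]$.
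\item[(iv)] If $\varrho\|\bm r\|_1\le\varrho_0\bar r$, then $|f(\xi)|\le(1-c(1-\xi))f(1)$ on $[-1,1]$.
\end{itemize}
\end{lemma}

\subsection{The Effect of One Avalanche}

Let $\emptyset\ne\R'\subseteq\R$. We say that $\bm u$ \emph{leads} $\R$ to $\R'$ if every run on the data $\bm y=\bm u$, started from $\R$, passes through $\R'$ and has a non-zero residual vector at all earlier sets.

\begin{proposition}
\label{prop:aval}
Assume \eqref{eq:standing} and let $N/d^2\le n_0\le N$. There are an integer $n_1$ with $n_0/2\le n_1\le(1-c)n_0$ and a vector $\bm u\ge\bm0$, supported on at most $Cn_0/d^2$ elements of $[n_0]\setminus[n_1]$, such that $\bm u$ leads $[n_0]$ to $[n_1]$.
\end{proposition}

The three statements are proved in Appendices A, B and C.

\section{Theoretical Analysis - Breakdown of the Algorithm}
\label{sec:theory}

Each avalanche shortens the clean interval by a constant factor, so the costs of successive avalanches form a geometric series. Once fewer than $N/d^2$ samples remain, we can afford to corrupt them all. This gives the main result.

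\begin{theorem}
\label{thm:main}
Fix $\sigma>0$ and $b\ge0$. There are constants $C$ and $L_0$ such that the following holds on the equidistant grid, for either (P1) or (P2), every $\beta\in[0,1]$, and all $N,\lambda$ satisfying \eqref{eq:standing}. There is a vector $\bm u\ge\bm 0$ with
\[
\|\bm u\|_0\le CN/d^2
\]
such that, for every $\bm y^\circ\in\Real^N$ and all sufficiently large $M$, every run on $\bm y=\bm y^\circ+M\bm u$ has these properties:
\begin{itemize}
\item[(a)] All clean samples are deleted before the last outlier, and $\|\bm r\|_2\ge\sqrt M$ as long as a clean sample is retained.
\item[(b)] At every step with $\R\ne\emptyset$, the fit satisfies $\max_i|\hat f(x_i)|\ge\sqrt M$.
\end{itemize}
\end{theorem}

The number of outliers cannot be reduced by more than a constant factor. Given the leverage bound from Lemma \ref{lem:cutoff}, this is the usual coherence argument for OMP \cite{tropp}, and we include it for completeness.

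\begin{theorem}
\label{thm:converse}
In the same setting, let $\bm y=\bm y^\circ+\bm u$ with $1\le\|\bm u\|_0\le cN/d^2$. No clean sample is deleted as long as some retained outlier has $|u_i|>4\|\bm y^\circ\|_2$. At the first step at which there is no such outlier, $\max_i|\hat f(x_i)|\le\|\bm y^\circ\|_2$.
\end{theorem}

Both proofs are given in Appendix D. Together they show that the smallest fraction of outliers which can make all the iterates unbounded has order $1/d^2$. For $N^{-b}\le\lambda\le\sqrt N$ we have $d\asymp\log N/\log\log N$.

\begin{remark}
The failure is caused by the greedy search. For (P1), the task behind KGARD is to minimize $\|\bm u'\|_0$ subject to $\sum_i(y_i-f(x_i)-u_i')^2+\lambda\Omega(f)\le\varepsilon$. Fix $\varepsilon$ so that the uncorrupted data $\bm y^\circ$ are feasible with $\bm u'=\bm 0$. For the data of Theorem \ref{thm:main}, $\bm u'=M\bm u$ is feasible. Feasible functions are uniformly bounded, so for large $M$ every feasible $\bm u'$ is non-zero on all of $\supp(\bm u)$. Hence the exact solution identifies precisely the outliers. KGARD, with any fixed threshold, declares all $N$ samples to be outliers and returns $\hat f=0$. Indeed, every non-empty set of the run meets $\supp(\bm u)$, and for (P1) the map from retained responses to residuals is invertible.
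\end{remark}

\begin{remark}
Theorem \ref{thm:main} is a worst-case, asymptotic statement. The vector $\bm u$ depends on $N,\sigma,\lambda,\beta$ and the penalty, and its entries range over many orders of magnitude, which we do not estimate. The constants are not optimized. The theorem is therefore consistent with the good results reported in \cite{kgard} for a few hundred samples with randomly placed outliers. It does not cover parameters that are retuned from the corrupted data.
\end{remark}

\section{Conclusions}
\label{sec:concl}

For a Gaussian kernel of fixed width on an equidistant grid, and under \eqref{eq:standing}, the breakdown point of greedy residual deletion has order $1/d^2$. Beyond that level the algorithm can lose every clean sample. Thus no guarantee for KGARD against arbitrary outliers can reach a fixed fraction of them as $d$ grows, even with additional iterations, a better stopping rule or studentized residuals. We do not know whether outliers of equal size can cause the same collapse, nor what the threshold is on the two-dimensional grids used for images.

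\appendix

\section*{Appendix A. Proof of Lemma \ref{lem:cutoff}}

Put $Q(f)=\lambda\Omega(f)/n$ and $\|f\|_*^2=\|f\|^2+Q(f)$. For each penalty we define $D$ and a weight $\omega(\xi)$, the exponential of a quadratic polynomial with bounded coefficients, and prove two properties.
\begin{itemize}
\item[(U)] If $f\in\F$ and $\|f\|_*\le1$, then $E_{D+r}(f/\omega)\le C16^{-r}$ for all $r\ge0$.
\item[(L)] If $q$ is a polynomial of degree at most $D-r$, where $r\ge3$, then some $f\in\F$ satisfies $\|f-\omega q\|^2+Q(f)\le C16^{-2r}\|q\|^2$.
\end{itemize}

\noindent\textbf{Step 1: The definition of $D$.}\\
For (P1), write $x_l=(1+\zeta_l)/2$. For real $\zeta$ we have $\kappa(x,(1+\zeta)/2)=\omega(\xi)e^{a\xi\zeta}\nu(\zeta)$, where
\[
a=\frac{x_n}{2\sigma^2},\qquad\omega=e^{-(x-1/2)^2/\sigma^2},\qquad\nu(\zeta)=e^{(2(x_n-1)\zeta-\zeta^2)/(4\sigma^2)}.
\]
Let $\ip{\cdot}{\cdot}_N$ be the inner product of the uniform distribution on $\zeta_1,\dots,\zeta_N$, and let $\Lambda=\sqrt{nN/\lambda}$. With $\varphi(\zeta_l)=N\alpha_l\nu(\zeta_l)/\Lambda$, we obtain
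\[
f/\omega=g_\varphi+\alpha_0/\omega,\qquad g_\varphi(\xi)=\Lambda\ip{\varphi}{e^{a\xi\zeta}}_N,\qquad Q(\omega g_\varphi)\asymp\|\varphi\|_N^2.
\]
Let $\pi_k$ be the monic orthogonal polynomials for $\ip{\cdot}{\cdot}_N$, and let $\gamma_k=\|\pi_k\|_N$. For $1\le k\le3d$,
\[
2^{-k}/(3k)\le\gamma_k\le\gamma_{k-1}\le1.
\]
The upper bounds hold because $\pi_k$ has least norm among monic polynomials of degree $k$. For the lower bound, $\max_{[-1,1]}|\pi_k|\ge2^{1-k}$, so Markov's inequality gives $|\pi_k|\ge2^{-k}$ on a subinterval of length $1/(2k^2)$. Set
\[
\mu_k=\Lambda a^k\gamma_k/(2^kk!).
\]

For (P2), the kernel is $\omega(\xi)\omega(\xi')e^{a\xi\xi'}$, where now $a=x_n^2/(2\sigma^2)$ and $\omega=e^{-a\xi^2/2}$. Set
\[
\mu_k=\sqrt{n/\lambda}\;2^{-k}\sqrt{a^k/k!}\,.
\]
The functions $\omega\sqrt{a^k/k!}\,\xi^k$ form an orthonormal basis of $\mathcal H$, which contains no non-zero constant \cite{shs}. Hence
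\begin{equation}
\label{eq:P2}
f/\omega=g+\alpha_0/\omega,\qquad g=\sum_m\varphi_m\mu_m(2\xi)^m,\qquad Q(f)=\sum_m\varphi_m^2.
\end{equation}

In both cases, let $D$ be the smallest even $k$ with $\mu_k\le1$. For $1\le k\le3d$, up to an error $O(k+\log d)$, the number $\log\mu_k$ equals $L/2-k\log(kN/n)$ for (P1) and $L/2-\frac k2\log(kN^2/n^2)$ for (P2). Also $\mu_0>1$. Since $1\le N/n\le2d^2$ and $d\log d\sim L$, it follows that $d/12\le D\le3d$.

In both cases $\mu_{k+1}/\mu_k\le C/\sqrt{k+1}$, and $\mu_k$ depends on $n$ only through the factor $\sqrt n\,(n-1)^k$. So $D(n)$ is non-decreasing. If $D=D(n)>D'=D(n')$, then
\[
1<\mu_{D-2}(n)\le e^{-(D-2-D')}\mu_{D'}(n)\le e^{-(D-2-D')+Cd(n-n')/n}.
\]
This proves (i).\\

\noindent\textbf{Step 2: Properties (U) and (L) for (P2).}\\
Let $m=k+r$ with $k,r\ge1$. Expanding $(2\xi)^m$ in Chebyshev polynomials gives
\[
E_k((2\xi)^m)\le2\sum_{i\le r/2}\binom mi\le2(2em/r)^{r/2},
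\]
and $E_k((2\xi)^k)\le2$. Also $\mu_m/\mu_{m-r}\le(ae/(4m))^{r/2}$ for all $0\le r\le m$. Summing over $r$ in \eqref{eq:P2}, we get $E_k(g)\le C\mu_k\sqrt{Q(f)}$.

If $\|f\|_*\le1$, it follows that $E_{D+r}(g)\le C16^{-r}$, and then that $E_D(\alpha_0/\omega)\le C$. The derivative of $1/\omega$ is $1/\omega$ times a bounded linear function. So \eqref{eq:jackson} gives $E_{m+2}(1/\omega)\le(C/m)E_m(1/\omega)$, and (U) follows.

The zeros of $p_j$ lie symmetrically in $[-1,1]$, so its coefficient of $\xi^{j-2i}$ has modulus at most $2^jj^i/i!$. Hence, for $j\le D-2$,
\[
\sqrt{Q(\omega p_j)}\le\sum_{i\le j/2}\frac{(4j)^i}{i!\,\mu_{j-2i}}\le\frac{e^{ae}}{\mu_j}\le C16^{-(D-j)}.
\]
This gives (L) with $f=\omega q$.\\

\noindent\textbf{Step 3: Property (L) for (P1).}\\
Let $k\in\{D-2,D\}$, and let $J$ denote integration from $0$. For $\psi(\zeta)=\sum_{r=0}^k\psi_r\zeta^{k-r}$, define $\T_\psi=\sum_r\psi_ra^rJ^r$. For $m\ge k\ge r$,
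\begin{equation}
\label{eq:T}
(\T_\psi g_\varphi)^{(m)}(\xi)=\Lambda a^m\ip{\varphi}{\zeta^{m-k}\psi\,e^{a\xi\zeta}}_N,\qquad
E_m(J^rg)\le(e/m)^rE_{m-r}(g).
\end{equation}
The second relation holds for any smooth $g$, by \eqref{eq:jackson}. Write $\T=\T_{\pi_k}$. The zeros of $\pi_k$ lie symmetrically in $[-1,1]$, so its coefficient of $\zeta^{k-r}$ has modulus at most $k^{r/2}$. Thus \eqref{eq:T} and \eqref{eq:jackson} give, for $m\ge k$,
\begin{align}
|E_m(g)-E_m(\T g)|&\le\sum_{r=1}^k(C/\sqrt k)^rE_{m-r}(g),\label{eq:T1}\\
E_m(\T g_\varphi)&\le C\mu_k16^{-(m-k)}\|\varphi\|_N.\label{eq:T2}
\end{align}

Now take $k=D-2$, so that $\mu_k>1$, and let $\varphi$ be a polynomial of degree less than $k$. Expanding it in the basis $\pi_l/\gamma_l$ shows that its coefficient of $\zeta^{k-r}$ has modulus at most $rk^{r/2}\|\varphi\|_N/\gamma_k$. Put
\[
\chi_j(\zeta)=\Av_je^{a\xi\zeta}=\Av_j\cosh(a\xi\zeta)\ge1.
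\]
By \eqref{eq:T} with $\psi=\varphi$, and by \eqref{eq:jackson},
\[
\Lambda a^k\|\varphi\|_N^2\le\Lambda a^k\ip{\varphi}{\varphi\chi_k}_N=\Av_k(\T_\varphi g_\varphi)^{(k)}\le2^kk!\,E_k(\T_\varphi g_\varphi).
\]
Inserting the coefficient bound, we get $\mu_k\|\varphi\|_N\le\sum_{r=1}^k(C/\sqrt k)^rE_{k-r}(g_\varphi)$. Together with \eqref{eq:T1} and \eqref{eq:T2} at $m=k$, this gives
\[
\|\varphi\|_N+E_k(g_\varphi)\le\sum_{r=1}^k(C/\sqrt k)^rE_{k-r}(g_\varphi).
\]
Let $q$ be the orthogonal projection of $g_\varphi$ on the polynomials of degree less than $k$. Then $E_{k-r}(g_\varphi)\le E_k(g_\varphi)+E_{k-r}(q)$. As $k$ is large, we obtain
\[
\|\varphi\|_N+\|g_\varphi-q\|\le2\sum_{j=1}^k16^{-j}E_{k-j}(q).
\]
So the linear map $\varphi\mapsto q$ is injective, and hence bijective, on the polynomials of degree less than $k$. If $\deg q\le D-r$, the terms with $j<r-2$ vanish. This proves (L) with $f=\omega g_\varphi$.\\

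\noindent\textbf{Step 4: Property (U) for (P1).}\\
Take $k=D$, so that $\mu_k\le1$. We first treat the bias. Let $G=\T(\alpha_0/\omega)$. We claim that
\begin{equation}
\label{eq:bias}
|\ip{G}{p_{k+r}}|\le4\cdot16^{-r}|\ip{G}{p_k}|\qquad(r\ge0).
\end{equation}
The integral of $\kappa(x,\cdot)$ over $\Real$ does not depend on $x$, so $1/\omega$ is a constant multiple of $\int_\Real e^{a\xi\zeta}\nu(\zeta)\,\mathrm d\zeta$. By \eqref{eq:jackson}, up to a factor independent of $r$,
\[
\ip{G}{p_{k+r}}=\frac{a^{r}}{(k+r)!\,\ell_{k+r}}\int_\Real\zeta^r\pi_k\,\chi_{k+r}\,\nu\,\mathrm d\zeta.
\]
Let $W=|\pi_k|\chi_k\nu$. Since $k$ is even, $\pi_k$ is a product of factors $\zeta^2-\zeta_0^2$ with $|\zeta_0|\le1$. Thus $\pi_k>0$ outside $[-1,1]$, while $W\le C$ on $[-1,1]$ and $W\ge c2^k$ on $[3,4]$. So the integral for $r=0$ is at least $\frac12\int W$.

Next, let $X=C_1\sqrt{k+r}$, with $C_1$ a large constant. For $|\zeta|\ge X$,
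\[
W(2\zeta)\le3^ke^{a|\zeta|-c\zeta^2}W(\zeta)\le2^{-r-2}W(\zeta).
\]
By a change of variable, the region $|\zeta|\ge2X$ carries at most half of $\int|\zeta|^rW$. Therefore $\int|\zeta|^rW\le2(2X)^r\int W$. Also $\chi_{k+r}\le\chi_k$, since $(1-\xi^2)^r$ decreases with $|\xi|$ while $\cosh(a\xi\zeta)$ increases. The ratio of the two coefficients in \eqref{eq:bias} is thus at most $4(2aX)^rk!/(k+r)!\le4(C/\sqrt k)^r$, which proves the claim.

Let $\|f\|_*\le1$ and $g=f/\omega=g_\varphi+\alpha_0/\omega$. Then $\|g\|\le C$ and $\|\varphi\|_N\le C$. By \eqref{eq:T1} and \eqref{eq:T2} at $m=k$, we have $E_k(G)\le C$. By \eqref{eq:bias} and \eqref{eq:T2}, it follows that $E_{k+r}(\T g)\le C_216^{-r}$ for $r\ge0$. Finally,
\[
E_m(g)\le\max\{2C_2,\|g\|\}\,16^{k-m}\qquad\text{for all }m\ge0.
\]
This is trivial for $m<k$. For $m\ge k$ it follows by induction from \eqref{eq:T1}, because $\sum_{r\ge1}(16C/\sqrt k)^r\le\frac12$. This proves (U).\\

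\noindent\textbf{Step 5: The kernel.}\\
Let $\bm H$ be the Gram matrix of the functionals $f\mapsto\ip{f}{p_j}$ in the dual of $(\F,\|\cdot\|_*)$. Since $\|f\|\le\|f\|_*$, we have $\bm 0\preceq\bm H\preceq\bm I$. Moreover,
\[
H_{jj}=\sup_{\|f\|_*\le1}\ip{f}{p_j}^2,\qquad1-H_{jj}=\min_{f\in\F}\big(\|f-p_j\|^2+Q(f)\big).
\]
The Taylor polynomials of degree $r$ approximate $\omega$ and $1/\omega$ on $[-1,1]$ within $C16^{-r}$. So (U) gives $E_{D+2r}(f)\le C16^{-r}\|f\|_*$, and $\sqrt{H_{jj}}\le C4^{-(j-D)}$ for $j\ge D$. For $j<D$, put $r=\lfloor(D-j)/2\rfloor$ and apply (L) to the product of $p_j$ and the Taylor polynomial of $1/\omega$. This gives $\sqrt{1-H_{jj}}\le C4^{-(D-j)}$, a bound that is trivial if $r<3$.

Let $\bm\Pi$ be the diagonal projection on the indices $j<D$. Since $\bm H^2\preceq\bm H$ and $(\bm I-\bm H)^2\preceq\bm I-\bm H$, column $j$ of $\bm H-\bm\Pi$ has norm at most $C4^{-|j-D|}$. By symmetry,
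\[
|H_{jl}-\Pi_{jl}|\le C2^{-|j-D|-|l-D|}.
\]

It remains to pass from the integral to the grid. The bounds on $H_{jj}$ show that $|f|+|f'|$ is at most $CD^4\|f\|_*$ on $[-1,1]$, and at most $e^{Cd}\|f\|_*$ on $[-1,1.1]$. Here we use the Legendre series of the entire function $f$, and $|P_j|\le1.6^j$ on $[-1,1.1]$. Comparing a Riemann sum of $f^2$ with its integral,
\[
\big|n^{-1}\|f\|_{[n]}^2-\|f\|_*^2\big|\le(CD^8/n)\|f\|_*^2\le4^{-D}\|f\|_*^2.
\]
Let $\bm H'$ be the Gram matrix of the same functionals for the norm $n^{-1/2}\|\cdot\|_{[n]}$. The two dual forms agree within a relative error $2\cdot4^{-D}$, so
\[
|H'_{jl}-H_{jl}|\le2\cdot4^{-D}\sqrt{H_{jj}H_{ll}}\le C2^{-|j-D|-|l-D|}.
\]
As $n\Gamma_{[n]}(\xi,\xi')=\sum_{j,l}H'_{jl}p_j(\xi)p_l(\xi')$, this proves \eqref{eq:cutoff}.

For (ii), $\sqrt{h_i}$ is the norm of evaluation at $x_i$ with respect to $\|\cdot\|_\R$, and $\|f\|_*\le2n^{-1/2}\|f\|_\R$. Hence $\sqrt{h_i}\le e^{Cd}N^{-1/2}$ and $|\sqrt{h_i}-\sqrt{h_j}|\le e^{Cd}|i-j|N^{-3/2}$, which imply (ii). \qed

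\section*{Appendix B. Proof of Lemma \ref{lem:edge}}

Put $X=e^t/\sqrt\tau$ and $G(\xi)=n^{-1}\sum_{j<D}p_j(z)p_j(\xi)$, so that $V=G(z)$ and $w=G(1)$. By \eqref{eq:outside}, $p_j(z)\le CXe^{(j-D)\tau}$ for all $j$, and $p_j(z)\ge cX$ for $D-1/\tau\le j<D$. Hence
\[
V\asymp\frac{X^2}{n\tau},\qquad w\asymp\frac{X\sqrt D}{n\tau}=\frac{D^2e^t}{nt^{3/2}}.
\]
The Christoffel--Darboux formula gives
\begin{equation}
\label{eq:far}
|G(\xi)|=\frac Dn\,\frac{|P_D(z)P_{D-1}(\xi)-P_{D-1}(z)P_D(\xi)|}{z-\xi}\le C\tau w\qquad(-1\le\xi\le0).
\end{equation}

Let $\xi\in[z-\delta,z]$. Since $\delta\le\varrho^2\tau^2$, we can write $\xi=\cosh\tau'$, with $0\le D(\tau-\tau')\le Cs\delta$ and $\tau'=\tau(1+O(\varrho))$. By \eqref{eq:outside},
\begin{equation}
\label{eq:near}
\begin{aligned}
p_j(\xi)&=p_j(z)(1+O(s\delta))&&(j<D),\\
|p_j'(\xi)-sp_j(\xi)|&\le CsXe^{(j-D)\tau}\big(\varrho+|j-D|/D\big)&&(j\ge0).
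\end{aligned}
\end{equation}
As $\sum_{j<D}e^{2(j-D)\tau}(D-j)/D\le C\varrho/\tau$, we obtain $G=V(1+O(\varrho))$ and $G'=sV(1+O(\varrho))$ on $[z-\delta,z]$. The polynomial $nG$ represents evaluation at $z$ on the polynomials of degree less than $D$. Therefore
\[
G'(z)=n\ip{G}{G'}=\tfrac n4\big(G(1)^2-G(-1)^2\big).
\]
With \eqref{eq:far}, this proves (i).

By \eqref{eq:cutoff} and \eqref{eq:near}, $f=\bar rG+F$, where $F=n^{-1}\sum_je_jp_j$ and
\[
|e_j|\le C\|\bm r\|_1X\big(2^{-|j-D|}+s\delta\,e^{(j-D)\tau}\mathbf 1_{j<D}\big).
\]
Summing the geometric series gives $|F|+|F'|/s\le C\varrho V\|\bm r\|_1$ on $[z-\delta,z]$, which proves (ii). In the same way,
\begin{equation}
\label{eq:err}
n^{-1}\sum_j|e_j|\,p_j(1)\,(1+j^2/D^2)\le C\varrho w\|\bm r\|_1.
\end{equation}
Now $G/w$ is a convex combination of $P_0,\dots,P_{D-1}$. So $|G|\le w$ on $[-1,1]$, and (iii) follows.

For (iv), the right side of \eqref{eq:err} is at most $C\varrho_0w\bar r$. If $\xi\le0$, then \eqref{eq:far} gives $|f(\xi)|\le f(1)/2$. If $0\le\xi\le1$, put $\psi=\min\{1,D^2(1-\xi)\}\ge1-\xi$. The indices $j\ge D/2$ carry a fixed share of the convex combination, so \eqref{eq:inside} gives $-0.8w\le G(\xi)\le(1-c\psi)w$. Also $|1-P_j(\xi)|\le\min\{2,j^2(1-\xi)\}$, so \eqref{eq:err} gives $|F(\xi)-F(1)|\le C\varrho_0w\bar r\psi$. For small $\varrho_0$ we conclude that $-0.9f(1)\le f(\xi)\le(1-c\psi)f(1)$. \qed

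\section*{Appendix C. Proof of Proposition \ref{prop:aval}}

We begin with an observation that allows vectors of different scales to be combined.

\begin{lemma}
\label{lem:scales}
Suppose that $\bm u$ leads $\R$ to $\R'$, and let $\bm v\in\Real^N$. For all large $M$, the vector $M\bm u+\bm v$ leads $\R$ to $\R'$, with $\|\bm r\|_2\ge\sqrt M$ before $\R'$ is reached. If also $\bm u$ vanishes on $\R'$ and $\bm v$ leads $\R'$ to $\R''$, then $M\bm u+\bm v$ leads $\R$ to $\R''$.
\end{lemma}

\begin{proof}
There are finitely many retained sets. On each, the residuals for $M\bm u+\bm v$, divided by $M$, converge to those for $\bm u$, and the leverages do not depend on the data. So for large $M$, every maximizer of \eqref{eq:score} for $M\bm u+\bm v$ is a maximizer for $\bm u$. This gives the first claim. In the second, the data on $\R'$ are those of $\bm v$.
\end{proof}

We choose a small constant $\epsilon>0$, and then $L_0$ large in terms of $\epsilon$. Until the last sentence of this appendix, all other constants are independent of $\epsilon$.\\

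\noindent\textbf{Step 1: The construction.}\\
Put $B=\epsilon^{-2}$, $D_0=D(n_0)$ and $n_*=n_0-\lceil B^2n_0/D_0^2\rceil$. For $n\le n_*$, let
\[
z=\cosh\tau=1+2(n_0-n)/(n-1)
\]
be the coordinate of sample $n_0$ relative to $[n]$. Then $\tau,D,t,s,V,w$ are functions of $n$. Call $n\le n_*$ \emph{admissible} if $\tau\le3\epsilon$. For admissible $n$, the definition of $\tau$ and Lemma \ref{lem:cutoff}(i) give
\[
n_0-n\asymp n_0\tau^2,\qquad n=n_0(1+O(\epsilon)),\qquad D=D_0(1+O(\epsilon)).
\]
The value $n_*$ is admissible, and $t(n_*)\to2B$ as $L_0\to\infty$.

Let $n'<n$ be admissible, with primes marking the quantities of $n'$. Then $\tau'-\tau\asymp(n-n')/(n\tau')$, and Lemma \ref{lem:cutoff}(i) gives
\[
t'-t=D'(\tau'-\tau)-(D-D')\tau\ge-2\tau\ge-1.
\]
In particular, $t\ge B$ for all admissible $n$. If $n'=n-1$, we also have $t'-t\le Cd^2/n\le1$. By Lemma \ref{lem:edge}(i), there is thus a constant $K\ge1$ such that
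\begin{equation}
\label{eq:K}
w(n')\ge w(n)/K\quad(n'\le n),\qquad w(n-1)\le Kw(n),
\end{equation}
whenever the arguments are admissible. Note also that $w\le e^{Cd}/N$.

Set $\theta_0=1/(8K)$. Let $\theta(\cdot)$ be the continuous function that equals $\theta_0$ up to $D_0\epsilon$, equals $4$ from $2D_0\epsilon$ on, and is affine in between. Its Lipschitz constant is at most $\epsilon$. Define
\[
m_0=\lceil4K/w(n_*)\rceil,\qquad t_i=\log\frac{n_0}{iD_0^2}\quad(1\le i\le m_0).
\]
By Lemma \ref{lem:edge}(i), $t_i\ge t_{m_0}\ge B$. So $m_0\le e^{-B}n_0/D_0^2<n_0-n_*$.

The cluster consists of the last $m_0$ samples of $[n_0]$, \emph{numbered from the right}: its $i$-th point is sample $n_0+1-i$. We give this point the value $v_i$, where
\begin{equation}
\label{eq:profile}
v_1=1,\qquad v_{i+1}=v_i-\big(1-\theta(t_i)\big)\frac{2D_0^2}{n_0t_i}.
\end{equation}
Thus $v_i=1+O(\epsilon)$. All other samples have the value $0$. The estimates below remain valid if each $v_i$ is changed by at most $N^{-2}$, and we use this freedom in Step 4.\\

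\noindent\textbf{Step 2: One deletion.}\\
The \emph{state} $(n,m)$ is the retained set made of $[n]$ and the cluster points $1,\dots,m$. Put $A=mw$ and $\theta=\theta(t_m)$, and define $\Phi=1/A+\theta A/4$ as in \eqref{eq:Phi}. Call the state \emph{regular} if $n$ is admissible and $\frac12\le A\le64K^2$.

\medskip
\emph{Claim. In a regular state, the algorithm deletes either sample $n$ or cluster point $m$. It deletes the former if $\Phi\le\frac12$, and the latter if $\Phi\ge2$.}
\medskip

Since $A\asymp1$, we have $m\ge\sqrt N$, and Lemma \ref{lem:edge}(i) gives
\begin{equation}
\label{eq:tm}
t_m=t-\tfrac32\log t+O(1)=t(1+O(\epsilon)),\qquad\frac{2D_0^2}{n_0t_m}=s\Delta(1+O(\epsilon)).
\end{equation}
The cluster points have coordinates $z_i=z-(i-1)\Delta$. With $\delta=m\Delta$ we get $s\delta\asymp\sqrt t\,e^{-t}$, so $\varrho=O(\epsilon)$. Lemma \ref{lem:edge}(i) also gives
\begin{equation}
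\label{eq:mV}
(ms\Delta)(mV)=\tfrac12A^2(1+O(\epsilon)),\qquad\text{and hence}\qquad\frac1{mV}=O(\epsilon).
\end{equation}

In this step, $\bm r=(r_1,\dots,r_m)$ denotes the residuals of the cluster points. By \eqref{eq:rep}, Lemma \ref{lem:edge} applies to $\hat f$. Put $U=V\|\bm r\|_1$. Averaging $r_i=v_i-\hat f(z_i)$ over $i$, and using Lemma \ref{lem:edge}(ii) and \eqref{eq:mV}, we obtain
\[
V\bar r=1+O(\epsilon(1+U)).
\]
Taking differences instead, and using \eqref{eq:profile} and \eqref{eq:tm}, we obtain for $i<m$
\[
r_{i+1}-r_i=s\Delta\Big[1-\big(1-\theta(t_i)\big)\frac{t_m}{t_i}+O(\epsilon(1+U))\Big].
\]
Now $\|\bm r\|_1\le|\bar r|+m^2\max_i|r_{i+1}-r_i|$. With \eqref{eq:mV}, this gives $U\le C(1+\epsilon U)$, so $U=O(1)$. Since $t_i=t_m+\log(m/i)$ and $t_m\ge B$, the differences become
\begin{equation}
\label{eq:diff}
r_{i+1}-r_i=s\Delta\big[\theta+O\big(\epsilon(1+\log(m/i))\big)\big].
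\end{equation}
As $\sum_{i\le m}\log(m/i)\le m$, summation gives $r_i=\bar r/m+ms\Delta\,[\theta(i/m-\frac12)+O(\epsilon)]$. By Lemma \ref{lem:edge}(iii), the fit at sample $n$, where $\xi=1$, is $\hat f(1)=(w/V)(1+O(\epsilon))$. Dividing, and using \eqref{eq:mV} once more,
\begin{equation}
\label{eq:ratio}
\frac{r_i}{\hat f(1)}=\frac1A+\frac{\theta A}{2}\Big(\frac im-\frac12\Big)+O(\epsilon).
\end{equation}

Both $1/A$ and $\theta A$ are of order $1$. For $i\ge m/2$, \eqref{eq:ratio} shows that $r_i>0$, and \eqref{eq:diff} shows that $r_m-r_i\ge cr_m(m-i)/m$. For $i<m/2$, \eqref{eq:ratio} shows that $|r_i|\le(1-c)r_m$. The clean residuals are the values of $-\hat f$, to which Lemma \ref{lem:edge}(iv) applies.

So within the cluster, and within $[n]$, a sample that is $j$ grid steps away from the end facing the gap has a residual of modulus at most $1-cj/N$ times the modulus at that end. By Lemma \ref{lem:cutoff}(ii), the factors $(1-h)^{-\beta}$ of these two samples have ratio $1+O(jN^{-3/2})$. Hence the largest score can only be attained at sample $n$ or at cluster point $m$. By \eqref{eq:ratio}, the score of the latter divided by that of the former is $\Phi+O(\epsilon)$. This proves the claim.\\

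\noindent\textbf{Step 3: The whole avalanche.}\\
Start from $(n_*,m_0)$, where $4K\le A\le5K$. Suppose that sample $n$ is deleted in a regular state. Then $\Phi<2$, which has two consequences. First, $A<8/\theta_0=64K$. Second, $\theta<4$, because $\Phi\ge\sqrt\theta$. Thus $t_m<2D_0\epsilon$, and \eqref{eq:tm} gives $\tau\le2\epsilon(1+O(\epsilon))$. So $n-1$ is admissible, and by \eqref{eq:K} the new value of $A$ is at most $64K^2$. If a cluster point is deleted instead, $A$ is multiplied by $1-1/m\in[\frac12,1)$.

The run therefore moves through regular states until it reaches a state $(n_1,m_1)$ with $n_1$ admissible and $A<\frac12$. From then on, while any cluster points remain, Lemma \ref{lem:edge}(iii) bounds every clean residual by $0.6$ times the largest modulus of a cluster residual. That modulus is not zero, since otherwise \eqref{eq:rep} would give $\hat f=0$ and then $v_i=0$. So the remaining cluster points are deleted in some order, and the run arrives at $[n_1]$.

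Next we show that some regular state of the run has $t_m>D_0\epsilon$. Otherwise $\theta=\theta_0$ in all of them, and then $\Phi\le\frac12$ whenever $4\le A\le8K$. From a state with $A\ge4$, a cluster point can thus be deleted only if $A>8K$, and this leaves $A\ge4K$. From a state with $A\ge4K$, such as the initial one, any string of clean deletions keeps $A\ge4$, by \eqref{eq:K}. So $A$ would never fall below $4$, a contradiction.

In a regular state with $t_m>D_0\epsilon$, \eqref{eq:tm} gives $\tau\ge\epsilon/2$. Hence
\[
n_0/2\le n_1\le(1-c\epsilon^2)n_0.
\]

\noindent\textbf{Step 4: Ties and the initial gap.}\\
The set of regular states does not depend on the values $v_i$. In each such state, a tie between the two candidates is a linear equation in $v_1,\dots,v_m$. This equation is non-trivial. Indeed, by \eqref{eq:rep}, $v_i=r_i+\sum_j\Gamma_{[n]}(z_i,z_j)r_j$ is an invertible change of variables, and $\hat f(1)=\sum_ir_i\Gamma_{[n]}(1,z_i)$ has a positive coefficient on $r_1$, while $m>1$. We perturb the $v_i$ by at most $N^{-2}$ to avoid these finitely many hyperplanes. Then $n_1$ is the same for all runs, and the cluster vector leads the state $(n_*,m_0)$ to $[n_1]$.

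It remains to create the initial gap. Let $[n_*]\subseteq\R\subseteq[n_0]$ and $j\in\R\setminus[n_*]$. For the $j$-th unit vector as data, Lemma \ref{lem:cutoff}(ii) shows that sample $j$ has residual $1-h_j\ge1-N^{-1/2}$. Every other sample $i$ has a residual of modulus at most $\sqrt{h_ih_j}\le N^{-1/2}$. So this unit vector leads $\R$ to $\R\setminus\{j\}$.

Using Lemma \ref{lem:scales} repeatedly, we combine the unit vectors for $n_*<j\le n_0-m_0$ with the cluster vector. The result is a vector $\bm u\ge\bm0$, with support $[n_0]\setminus[n_*]$, which leads $[n_0]$ to $[n_1]$. Since $\epsilon$ depends only on $\sigma$ and $b$, and $D_0\asymp d$, the proposition follows. \qed

\section*{Appendix D. Proofs of Theorems \ref{thm:main} and \ref{thm:converse}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:aval} repeatedly, starting from $n_0=N$, until the length $n$ of the remaining interval is below $N/d^2$. Note that $n\ge N/(2d^2)\ge1$. By Lemma \ref{lem:scales}, a positive combination $\bm u'$ of the vectors obtained leads $[N]$ to $[n]$, and
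\[
\|\bm u'\|_0\le\sum_{j\ge0}C(1-c)^jN/d^2=O(N/d^2).
\]
Let $\bm u$ be a sufficiently large multiple of $\bm u'$ plus the indicator vector of $[n]$. Then $\|\bm u\|_0=O(N/d^2)$, and $\bm u$ still leads $[N]$ to $[n]$. By Lemma \ref{lem:scales}, so does $\bm y^\circ+M\bm u$ for large $M$, with $\|\bm r\|_2\ge\sqrt M$ before $[n]$ is reached. Every sample of $[n]$ is an outlier, which proves (a).

Each non-empty set $\R$ of the run contains $[n]$ or is contained in it, so $\bm u$ does not vanish on $\R$. The matrix $(\Gamma_\R(x_i,x_j))_{i,j\in\R}$ is positive definite, because the point evaluations are linearly independent on $\F$. So the fit to $\bm u$ on $\R$ is non-zero at some sample. The fit is linear in the data and there are finitely many sets $\R$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Put $k=\|\bm u\|_0$ and $Y=\|\bm y^\circ\|_2$. By \eqref{eq:cutoff} with $n=N$, we have $\Gamma_{[N]}(x_i,x_i)\le Cd^2/N\le1/(8k)$, if the constant $c$ in the theorem is small. If at most $k$ samples have been deleted, then $\|f\|_\R^2\ge\frac78\|f\|_{[N]}^2$. Hence $|\Gamma_\R(x_i,x_j)|\le1/(7k)$ for all $i,j\in[N]$.

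Let $U=\max_{i\in\R}|u_i|$. The fit to $\bm u$ has modulus at most $U/7$ at every sample, and the residuals of $\bm y^\circ$ have modulus at most $Y$. So the largest outlier has score at least $6U/7-Y$, while a clean sample has score at most $\frac76(U/7+Y)$. The first number is larger if $U>4Y$. This proves the first claim, by induction on the steps.

The fit to $\bm y^\circ$ has $\|\cdot\|_\R$-norm at most $Y$, so its values at the samples are at most $Y/\sqrt7$ in modulus. Once $U\le4Y$, we get $|\hat f(x_i)|\le4Y/7+Y/\sqrt7\le Y$.
\end{proof}

\end{document}
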